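# HOW FLAT CAN A REAL ORTHONORMAL WAVELET FILTER BE? THE CHOICE OF WAVELET BEYOND GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** When regression noise has heavier tails than the Gaussian, the threshold needed to remove it depends on the largest entries of the wavelet filter. We determine how small these entries can be. Among real orthonormal dyadic filters of length $L$ with $N$ vanishing moments, the least possible peak has order $L^{-1/2}+N^{2/3}/L$, uniformly in $1\le N\le L/2$. For $L^{3/4}\ll N\ll L$ it is asymptotic to $\kappa N^{2/3}/L$, with an explicit constant $\kappa\approx1.27$. A single filter is optimal, up to an absolute constant, for all $\ell^q$ norms with $q\ge2$, and for large $L$ it generates a smooth wavelet. For $n$ observations with symmetric i.i.d. noise of log-tail $-Ax^\beta$, $0<\beta<2$, and for $L\le\sqrt n$, we deduce the order of the smallest noise-free soft threshold over all such filters.

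## 1. Introduction

Consider the regression model
$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n=2^J,$$
where the errors are i.i.d. and symmetric, with variance $\sigma^2$ and
$$\log\Pr(|\epsilon_1|>x)\sim-Ax^\beta\quad(x\to\infty),\qquad A>0,\ 0<\beta<2.\tag{1}$$
An estimator is called *noise-free* when no estimated wavelet coefficient exceeds the true one in absolute value [4]. Soft thresholding has this property for every signal exactly when the threshold dominates all the noise coefficients.

For tails of this type, Wu [15] proposed thresholds proportional to $(\log n/A)^{1/\beta}$ times the largest absolute value of the mother wavelet. In that report, and in the work of Averkamp and Houdré [1], the wavelet is given. But the statistician chooses the wavelet, and this suggests a question. **How small can its peak be made, and what do vanishing moments cost?**

Let $L$ be even and $1\le N\le L/2$. Let $\mathcal H(L,N)$ be the set of real vectors $h=(h_0,\dots,h_{L-1})$ for which $H(\xi)=2^{-1/2}\sum_kh_ke^{-ik\xi}$ satisfies
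$$|H(\xi)|^2+|H(\xi+\pi)|^2=1,\qquad H(0)=1,\qquad H(\pi+\xi)=O(\xi^N).$$
Then $\|h\|_2=1$. The set $\mathcal H(2N,N)$ consists of the Daubechies filters, with all choices of real spectral factor [3]. Put $G(\xi)=e^{-i(L-1)\xi}H(\pi-\xi)$. The discrete wavelet $\psi_j$ at level $j\ge1$ is defined by
$$\sum_k\psi_j(k)e^{-ik\omega}=2^{j/2}G(2^{j-1}\omega)\prod_{i=0}^{j-2}H(2^i\omega).$$
The finest wavelet $\psi_1$ has the same entries as $h$, up to order and sign.

Write $h_1^*\ge\dots\ge h_L^*$ for the ordered absolute values of the entries, and set
$$w=LN^{-2/3},\qquad \rho_k=L^{-1/2}+w^{-3/4}(w+k)^{-1/4},\quad 1\le k\le L.$$
Our first result says that $\rho$ is the flattest possible profile.

**Theorem 1.** *There are absolute constants $c,C,L_0>0$ with the following properties.*

*(a) Every $h\in\mathcal H(L,N)$ satisfies $\sum_{k\le t}(h_k^*)^2\ge c\sum_{k\le t}\rho_k^2$ for $t=1,\dots,L$.*

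*(b) Some $h\in\mathcal H(L,N)$ satisfies $h_k^*\le C\rho_k$ for all $k$. If $L\ge L_0$, this filter generates an orthonormal wavelet $\psi$ with at least $L^{1/3}$ continuous derivatives, and*
$$\|\psi\|_\infty\le CL^{-1/2},\qquad \|\psi_j\|_\infty\le C(2^jL)^{-1/2}\quad(j\ge2).\tag{2}$$

The bounds (2) are optimal in order, because these functions have unit norm and supports of length at most $L$ and $2^jL$. So vanishing moments force a loss at the finest level only. Let $\mu_q(L,N)$ be the minimum of $\|h\|_q$ over $\mathcal H(L,N)$.

**Corollary 1.** *We have $\mu_q(L,N)\asymp\|\rho\|_q$ for $2\le q\le\infty$, with absolute constants. With constants depending on $q$ only,*
$$\mu_q(L,N)\asymp\begin{cases}L^{1/q-1/2},&2\le q<4,\\ L^{-1/4}+N^{1/2}L^{-3/4}(\log 2N)^{1/4},&q=4,\\ L^{1/q-1/2}+(N^{2/3}/L)^{1-1/q},&4<q\le\infty.\end{cases}$$

Thus the trivial peak $L^{-1/2}$ is attainable in order exactly when $N=O(L^{3/4})$. No real spectral factorization of a Daubechies filter has peak below $cN^{-1/3}$.

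Beyond the transition at $L^{3/4}$ we can find the constant. With the principal square root, put
$$\Omega(z)=\frac{z\,e^{\sqrt{1-z^2}}}{1+\sqrt{1-z^2}},\qquad v=\log|\Omega|,\qquad v^+=\max(v,0).$$
With $\mathrm{Ai}$ the Airy function, define
$$\gamma=\frac3\pi\int_0^\infty v^+(se^{i\pi/3})\frac{ds}{s^4},\qquad \kappa=\sqrt2\,(2/\gamma)^{1/3}\max_{\mathbb R}|\mathrm{Ai}|.$$
Numerically, $\gamma\approx0.424$ and $\kappa\approx1.27$. The symbol $\ll$ means that the ratio tends to zero.

**Theorem 2.** *If $N\to\infty$, then $\mu_\infty(L,N)\ge(\kappa-o(1))N^{2/3}/L$. If $L^{3/4}\ll N\ll L$, then*
$$\mu_\infty(L,N)\sim\kappa N^{2/3}/L,$$
*and there are filters with $\sup_{j\ge1}\|\psi_j\|_\infty\sim\kappa N^{2/3}/L$.*

We return to the regression problem. Apply the periodic wavelet transform at the levels with $2^jL\le n$, leaving the remaining scaling coefficients unthresholded. Let $Z^*(h)$ be the largest absolute detail coefficient of the noise. The best noise-free threshold is
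$$\lambda_n(L,N)=\inf_{h\in\mathcal H(L,N)}\operatorname{median}Z^*(h).$$
The bounds proved below hold with probability tending to one, so any other fixed quantile would give the same result.

**Theorem 3.** *Let the noise be symmetric, i.i.d. and satisfy (1). Let $2N\le L\le\sqrt n$, where $L$ and $N$ may depend on $n$. Put $q=\beta/(\beta-1)$ if $\beta>1$, and $q=\infty$ if $\beta\le1$. As $n\to\infty$:*

*(a) With constants depending only on the noise law,*
$$\lambda_n(L,N)\asymp\sqrt{\log n}+(\log n)^{1/\beta}\mu_q(L,N).$$

*(b) If the second term is negligible compared with the first, then $\lambda_n(L,N)\le(1+o(1))\sigma\sqrt{2\log n}$.*

*(c) If the first term is negligible compared with the second, $\beta\le1$ and $L^{3/4}\ll N\ll L$, then*
$$\lambda_n(L,N)\sim\kappa\,\frac{N^{2/3}}L\Big(\frac{\log n}A\Big)^{1/\beta}.$$

For $\beta>4/3$, a threshold of Gaussian order is therefore available exactly when $L\gtrsim\log n$, whatever $N$ is. For $\beta\le1$ the condition is
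$$L\gtrsim(\log n)^{2/\beta-1}+N^{2/3}(\log n)^{1/\beta-1/2}.$$
For Laplace noise, length $L\asymp\log n$ suffices with $N\asymp(\log n)^{3/4}$. A real Daubechies filter of any phase needs $L\gtrsim(\log n)^{3/2}$.

The closest earlier work concerns the minimum-phase Daubechies family. Kateb and Lemarié-Rieusset [8] found the asymptotics of its phase. Shen and Strang [12] showed that the filter has an Airy wavefront while the continuous wavelet does not. The orders $N^{-1/3}$ and $N^{-1/2}$ for that family go back to their analysis.

Flat orthonormal filters without high-order vanishing moments come from the Golay and Rudin–Shapiro constructions; see Byrnes [2]. Lawton [9] proved qualitative approximation theorems for orthonormal filters with moment conditions. We borrow two devices from signal design: lowering a peak by a curved phase [11], and changing the phase by reflecting polynomial roots [13]. To our knowledge, the minimum over all filters has not been studied before.

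Sections 2 and 3 prove the two halves of Theorem 1. Section 4 treats the regression problem, and Section 5 discusses the scope of the results. Theorem 2 is proved in the appendix.

## 2. Lower bounds for the filter

### 2.1. The phase near the origin

A real filter has an odd phase, so the second derivative of the phase vanishes at zero. We show that vanishing moments also limit its third derivative.

Fix $h\in\mathcal H(L,N)$ and let $F(\xi)=e^{i(L-1)\xi/2}H(\xi)$. This function has exponential type at most $L/2$ and is bounded by one on the real line. Hence $|F(\xi)|\le e^{L|\operatorname{Im}\xi|/2}$.

**Lemma 1.** *For every complex $\xi$,*
$$|1-F(\xi)F(-\xi)|\le\exp\{2Nv(L\xi/2N)\}.$$

*Proof.* The function $\Omega$ is analytic in the plane slit along $(-\infty,-1]$ and $[1,\infty)$. Its only zero is a simple zero at the origin, and $|\Omega|=1$ on the slits. Since $\operatorname{Re}\sqrt{1-z^2}\ge|\operatorname{Im}z|$, we have $|\Omega(z)|\ge e^{|\operatorname{Im}z|}/3$ for $|z|\ge1$.

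It follows that $F(\pi+2Nz/L)/\Omega(z)^N$ is bounded and analytic in the slit plane, with boundary values of modulus at most one. By the Phragmén–Lindelöf principle it is bounded by one. The lemma follows from $v(-z)=v(z)$ and
$$1-F(\xi)F(-\xi)=H(\pi+\xi)H(\pi-\xi).\qquad\square$$

**Lemma 2.** *For real $|\xi|\le N/(8L)$ we have $|H(\xi)|^2\ge1-4^{-N}$ and $H=|H|e^{-i\vartheta}$, where $\vartheta(\xi)=\vartheta_1\xi+\vartheta_3\xi^3+\cdots$ is odd and*
$$|\vartheta_3|\le16w^3,\qquad|\vartheta'(\xi)-\vartheta_1|\le Cw^3\xi^2,\qquad|\vartheta(\xi)-\vartheta_1\xi-\vartheta_3\xi^3|\le CN^{-2/3}|w\xi|^5.$$

*Proof.* Put $r=N/(4L)$. Since $|\Omega(z)|\le1/2$ for $|z|\le1/8$, Lemma 1 gives $|1-F(\xi)F(-\xi)|\le4^{-N}$ in the disc $|\xi|\le r$. So $\log F$ is analytic in this disc. It vanishes at zero, and its real part is at most $Lr/2$.

By the Borel–Carathéodory inequality, its $j$th Taylor coefficient is at most $Lr^{1-j}$ in modulus. Sum the series for $|\xi|\le r/2$, using $Lr^{-2}=16w^3$ and $Lr^{-4}=256w^5N^{-2/3}$. $\square$

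### 2.2. Concentration of energy

**Proof of Theorem 1(a).** Let $S(t)=\sum_{k\le t}(h_k^*)^2$. Then $S(t)/t$ is nonincreasing, so $S(t)\ge t/L$. Also
$$\sum_{k\le t}\rho_k^2\le C\big\{t/L+\min(tw^{-2},\ t^{1/2}w^{-3/2})\big\}.$$
It is enough to prove $S(t)\ge ct^{1/2}w^{-3/2}$ for integers $w\le t\le L$. The range $t<w$ then follows from the monotonicity of $S(t)/t$.

Put $\delta=\frac18t^{1/2}w^{-3/2}$, so that $\delta\le N/(8L)$. On $[-\pi,\pi]$ define
$$T(\xi)=(1-|\xi|/\delta)_+e^{-i\vartheta(\xi)}=\sum_kT_ke^{-ik\xi}.$$
Lemma 2 and Parseval's identity give
$$\Big|\sum_kh_k\overline{T_k}\Big|\ge c\delta,\qquad\sum_k|T_k|^2\le C\delta,$$
$$\sum_k(k-\vartheta_1)^2|T_k|^2=\frac1{2\pi}\int|T'+i\vartheta_1T|^2\le C\delta(\delta^{-2}+w^6\delta^4)\le C\delta t^2.$$
By the Cauchy–Schwarz inequality,
$$c\delta^2\le C\delta\sum_k\frac{h_k^2}{1+(k-\vartheta_1)^2/t^2}\le C\delta S(t).$$
For the last step, divide the integers into blocks of length $t$. Each block carries energy at most $S(t)$, and the largest weights of the blocks have a bounded sum. Hence $S(t)\ge c\delta$. $\square$

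## 3. Construction of flat filters

We use van der Corput's lemma [14, Chapter VIII]. If $\phi''\ge\lambda>0$ on an interval $I$, then for every real $x$,
$$\Big|\int_Ia(\xi)e^{i(x\xi-\phi(\xi))}d\xi\Big|\le C\lambda^{-1/2}\big(\sup_I|a|+\operatorname{Var}_Ia\big).\tag{3}$$
The aim is to make $\phi''$ as large as Lemma 2 allows. We call $|\xi|<\pi/2$ the passband and $\pi/2\le|\xi|\le\pi$ the stopband.

### 3.1. The starting filter

Let $D$ be the minimum-phase Daubechies filter of order $M$ and length $2M$. As a polynomial in $e^{-i\xi}$ it has no zeros in the open unit disc. By Meyer's formula [3, Chapter 6],
$$R(\xi):=|D(\xi)|^2=c_M\int_\xi^\pi\sin^{2M-1}t\,dt\quad(0\le\xi\le\pi),\qquad c_M\le C\sqrt M,$$
where $c_M$ is fixed by $R(0)=1$. The substitution $\sin t=\sin\xi\sin t'$ gives
$$R(\xi)\le\tfrac12\sin^{2M}\xi\quad\text{on the stopband}.\tag{4}$$

**Lemma 3.** *On the passband, $D=a_De^{-i\phi_D}$, where $\operatorname{Var}a_D\le C$, $\phi_D$ is smooth and odd, and $\phi_D''(\xi)\ge cM\xi$ for $\xi\ge0$.*

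*Proof.* A tilde denotes the conjugate function on the circle. Since $D$ is outer, $D=\exp(-u+i\tilde u)$ with $u=-\frac12\log R$. Write $u=u_1+u_2$, where
$$u_1=\tfrac12\log^+\frac{1-R}R,\qquad u_2=-\tfrac12\log\max(R,1-R).$$
The function $u_1$ is even and vanishes on the passband. We may therefore take $\phi_D=-\tilde u_1$ and $a_D=\exp(-u_2+i\tilde u_2)$.

On the passband,
$$\phi_D'(\xi)=\frac1{4\pi}\int_{-\pi}^\pi u_1(t)\csc^2\frac{\xi-t}2\,dt.$$
By (4), $u_1(t)\ge-M\log|\sin t|$ on the stopband. The second derivative of $\csc^2(x/2)$ is at least $1/2$. Hence $\phi_D'''\ge cM$, and $\phi_D''(0)=0$ by oddness.

Next let $g=u_2'$. Then $|g(t)|\le c_M|\sin t|^{2M-1}$, so
$$\|g\|_1\le C,\qquad\|g\|_2\le CM^{1/4},\qquad\|g\cos t\|_2\le CM^{-1/4}.$$
The function $g$ has period $\pi$ and mean zero, so all its frequencies have modulus at least two. Consequently $\tilde g\cos t$ is the conjugate function of $g\cos t$. By Cauchy–Schwarz and Parseval,
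$$\|\tilde g\|_1^2\le\int_{-\pi}^\pi\frac{dt}{\cos^2t+1/M}\,\big(\|g\cos t\|_2^2+\|g\|_2^2/M\big)\le C.$$
Finally, $|a_D'|\le|g|+|\tilde g|$. $\square$

### 3.2. Reflecting roots

For $\zeta=x+iy$ with $y>0$, let
$$K_\zeta(\omega)=\frac{\sinh y}{\cosh y-\cos(\omega-x)}=\operatorname{Im}\cot\frac{\omega-\zeta}2.$$
Let $Q$ be a real polynomial in $e^{-i\omega}$ of degree at most $d$, with $Q(0)=0$ and $\|Q\|_\infty\le1/2$. Let $\mathcal Z$ be the set of zeros $\zeta$ of $1-Q(\omega)Q(-\omega)$ with $\operatorname{Im}\zeta>0$ and $K_\zeta''(0)<0$. Zeros are counted modulo $2\pi$ and with multiplicity. Define
$$\Phi(\omega)=d\omega-\sum_{\zeta\in\mathcal Z}\int_0^\omega K_\zeta.$$

**Lemma 4.** *There is a real polynomial $P$ in $e^{-i\omega}$, of degree at most $d$, such that $|P|^2+|Q|^2=1$ and $P=e^{\Lambda-i\Phi}$. Here $\Lambda(0)=0$, and the first three derivatives of $\Lambda$ are bounded by $Cd^4\|Q\|_\infty^2$. The function $\Phi$ is odd, and for each $\zeta\in\mathcal Z$ the sum $K_\zeta+K_{-\bar\zeta}$ is nonincreasing on $[0,\pi]$. In particular, $\Phi''\ge0$ there.*

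*Proof.* By the Fejér–Riesz theorem, $1-|Q|^2=|p(e^{i\omega})|^2$, where $p$ is a real polynomial of degree at most $d$ with no zeros in the closed disc and $p(1)=1$. Put $\Lambda(\omega)=\log p(e^{i\omega})$. Its Fourier coefficients at positive frequencies are those of
$$\log(1-|Q|^2)=-\sum_{j\ge1}|Q|^{2j}/j.$$
Since $|Q|^{2j}$ has degree at most $jd$, the first three derivatives of $\Lambda$ are bounded by $\sum_j(jd)^4\|Q\|_\infty^{2j}\le Cd^4\|Q\|_\infty^2$.

Let
$$B(z)=\prod_{\zeta\in\mathcal Z}\frac{z-e^{i\zeta}}{1-\overline{e^{i\zeta}}\,z}.$$
The poles of $B$ are zeros of $p$, and $\mathcal Z$ is invariant under $\zeta\mapsto-\bar\zeta$. So $pB$ is a real polynomial of degree at most $d$, $B(1)=1$, and $\Phi$ is odd. The argument of $B(e^{i\omega})$ has derivative $\sum K_\zeta$. Take $P(\omega)=e^{-id\omega}(pB)(e^{i\omega})$.

For the monotonicity, put $X=\cos x$, $Y=\cosh y$ and $s=\cos\omega$. Then
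$$K_\zeta+K_{-\bar\zeta}=\frac{2\sinh y\,(Y-Xs)}{s^2-2XYs+X^2+Y^2-1}.$$
The derivative in $s$ has the sign of $Xs^2-2Ys+X(Y^2-X^2+1)$. This polynomial decreases on $[-1,1]$, and its value at $s=1$ has the sign of $-K_\zeta''(0)$. It is therefore positive on $[-1,1]$. $\square$

Suppose that $H\in\mathcal H(L',N)$ and $Q(\omega)=O(\omega^N)$. A *step with $Q$* replaces $H$ by
$$P(2\xi)H(\xi)+Q(2\xi)G(\xi).$$
The vectors $(H(\xi),H(\xi+\pi))$ and $(G(\xi),G(\xi+\pi))$ are orthonormal in $\mathbb C^2$. Hence the new filter belongs to $\mathcal H(L'+2d,N)$.

### 3.3. Estimates at all levels

**Lemma 5.** *Fix $\delta>0$. Let $H\in\mathcal H(L,N)$ be obtained from $D$ by steps with $Q_1,Q_2,\dots$, followed if necessary by padding with zeros. Assume*
$$M\ge\delta L,\qquad\sqrt L\le N\le M,\qquad\sum_i\|Q_i\|_\infty\le2e^{-\sqrt L}.$$
*For large $L$, with constants depending only on $\delta$:*

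*(i) On the passband, $H=ae^{-i\phi}$, where $\phi(\xi)=\phi_D(\xi)+\sum_i\Phi_i(2\xi)$, $|a|\le1$ and $\operatorname{Var}a\le C$.*

*(ii) $\int_{\pi/2}^\pi|H|^{1/2}\le CL^{-1/2}$.*

*(iii) $H$ generates an orthonormal wavelet with at least $L^{1/3}$ continuous derivatives, and (2) holds.*

*Proof.* Let $H_i$ be the filter after $i$ steps. A step changes $|H|$ by at most $2\|Q_i\|_\infty$, so $|H_i|\ge1/2$ on the closed passband. There we may write
$$H_i(\xi)=P_i(2\xi)H_{i-1}(\xi)(1+e_i(\xi)),$$
and Bernstein's inequality gives $|e_i|+|e_i'|\le CL\|Q_i\|_\infty$. Lemmas 3 and 4 now prove (i). Also,
$$|H(\xi)|\le|D(\xi)|+\sum_i|Q_i(2\xi)|,\tag{5}$$
which with (4) proves (ii).

Since $H$ has no zero on the closed passband, it generates an orthonormal wavelet [3, Section 6.3]. We next claim that
$$|H(\xi)|\le\big(\tfrac85|\cos(\xi/2)|\big)^s\qquad\text{for }0<s\le\lfloor L^{2/5}\rfloor.\tag{6}$$
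Because $|H|\le1$, it suffices to treat $s=\lfloor L^{2/5}\rfloor$, $0\le\xi\le\pi$ and $x=\cos(\xi/2)<5/8$. We have $\sin^2\xi=4x^2(1-x^2)\le1.54x<1$, so (4) gives $|D(\xi)|\le(1.54x)^s$. The Taylor and Bernstein inequalities give
$$|Q_i(2\xi)|\le\|Q_i\|_\infty(L|\pi-\xi|)^s\le\|Q_i\|_\infty(\pi Lx)^s.$$
Since $s\log(\pi L)=o(\sqrt L)$, (5) implies (6).

For $j\ge2$ put $\Psi_j(\xi)=G(\xi/2)\prod_{i=2}^jH(\xi/2^i)$. We show that, uniformly in $j$ and real $x$,
$$\Big|\int_{|\xi|\le2^j\pi}\Psi_j(\xi)e^{ix\xi}d\xi\Big|\le CL^{-1/2}.\tag{7}$$
By conjugate symmetry it is enough to consider $\xi>0$.

On $[0,\pi]$ we have $|\Psi_j(\xi)|\le|H(\pi-\xi/2)|$, and (ii) applies.

On $(\pi,2\pi)$, the points $\pi-\xi/2$ and $\xi/2^i$ all lie in $(0,\pi/2)$. Apart from a linear term, the phase is
$$\phi(\pi-\xi/2)+\sum_{i=2}^j\phi(\xi/2^i).$$
Every term is convex, so the second derivative is at least $\phi_D''(\xi/4)/16\ge cL$. The points $\xi/2^i$ range over disjoint intervals, so the amplitude has variation at most $2\operatorname{Var}a$. Thus (3) applies.

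On $[2^l\pi,2^{l+1}\pi]$, with $1\le l<j$, (6) gives
$$|\Psi_j(\xi)|\le\Big|\frac{(8/5)^l\sin(\xi/4)}{2^l\sin(\xi/2^{l+2})}\Big|^s\le\big(\sqrt2\,(4/5)^l\big)^s.\tag{8}$$
Also $|\Psi_j(\xi)|\le|H(\xi/2^{l+1})|$, whose argument is in the stopband. Take the geometric mean of these two bounds with $s=8$. By (ii), the integral over this interval is at most $CL^{-1/2}\{2(4/5)^4\}^l$. This is summable in $l$, which proves (7).

The value $\psi_j(k)$ is $2^{-j/2}/(2\pi)$ times the integral in (7) at $x=k/2^j$. Moreover $\Psi_j\to\hat\psi$, and (8) permits dominated convergence. This proves (2). Finally, (8) with $s=\lfloor L^{2/5}\rfloor$ gives $\hat\psi(\xi)=O(|\xi|^{-0.3s})$, and the smoothness follows. $\square$

**Proof of Theorem 1(b).** For bounded $L$ the first assertion is trivial, so let $L$ be large. We may assume $N\ge L^{3/4}$, because the profile for $N=\lceil L^{3/4}\rceil$ is already $O(L^{-1/2})$. We construct a filter covered by Lemma 5, with $\delta=1/5$, such that
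$$\phi''(\xi)\ge c\min(L,w^3\xi),\qquad0<\xi<\pi/2.\tag{9}$$
If $N>L/64$, take $H=D$ with $M=L/2$. Then $w^3\asymp L$, and Lemma 3 gives (9).

Suppose now that $N\le L/64$. For a positive integer $m$ and an even integer $b\ge2$, use the Fejér–Riesz theorem to choose a real $Q$ with
$$|Q(\omega)|^2=\frac{I\big(\frac18\sin^2(m\omega/2)\big)}{I(-1)},\qquad I(y)=\int_0^yt^{b-1}(1+t)^{b-1}dt.$$
Its degree is at most $2mb$, and $Q=O(\omega^b)$. Since $b$ is even, $I(-1)$ is the beta integral $B(b,b)\ge4^{1-b}/(2b)$. The numerator is at most $(9/64)^{b-1}/(8b)$. Hence $\|Q\|_\infty\le(3/4)^b$.

The function $1-Q(\omega)Q(-\omega)$ has a zero of order $b$ at $\zeta=iy_0/m$, where $\sinh^2(y_0/2)=8$. This zero belongs to $\mathcal Z$. By Lemma 4 the other members of $\mathcal Z$ contribute nonnegatively to $\Phi''$, so
$$\Phi''(\omega)\ge\frac{b\sinh(y_0/m)\sin\omega}{(\cosh(y_0/m)-\cos\omega)^2}\ge cbm^3\omega,\qquad0\le\omega\le\min(2/m,\pi/2).\tag{10}$$

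Start from $D$ with $M=\lfloor L/4\rfloor$. Let $m_*$ be the largest power of two not exceeding $L/(64N)$. Make one step for each $m=1,2,4,\dots,m_*$, taking for $b_m$ the least even integer that is at least $\max(N,L/(64m^2))$. The degrees add up to at most
$$\sum_m2m\Big(3N+\frac L{64m^2}\Big)\le12Nm_*+\frac L{16}\le\frac L4.$$
So the final length is at most $L$. The norms of the $Q$'s add up to at most $(3/4)^N\log_2L\le e^{-\sqrt L}$.

We check (9) in three ranges.

- For $\xi\le\min(1/m_*,\pi/4)$, (10) gives $\phi''\ge cNm_*^3\xi\ge cw^3\xi$.
- For $1/m_*<\xi\le\pi/4$, use the step with $1/(2m)<\xi\le1/m$. It gives $\phi''\ge cb_mm^2\ge cL$.
- For $\xi\ge\pi/4$, Lemma 3 gives $\phi''\ge cL$.

By (3), (9) and Lemma 5, for $0<\tau<\pi/2$ and all real $x$,
$$\Big|\int_{\tau\le|\xi|\le\pi}H(\xi)e^{ix\xi}d\xi\Big|\le C\{L^{-1/2}+(w^3\tau)^{-1/2}\}.\tag{11}$$
The Fourier coefficients of $H1_{\{|\xi|<\tau\}}$ have supremum at most $C\tau$ and sum of squares at most $C\tau$. The $k$th largest of them is thus at most $C\min(\tau,\sqrt{\tau/k})$. Choose
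$$\tau=(w+k)^{1/2}w^{-3/2}\le\sqrt2\,N/L<\pi/2.$$
Both bounds are then $O(\rho_k)$, so $h_k^*\le C\rho_k$. Lemma 5 supplies the remaining assertions. $\square$

**Proof of Corollary 1.** Part (a) says that $(h_k^*)^2$ weakly majorizes $c\rho_k^2$. Applying the increasing convex function $x^{q/2}$ gives $\|h\|_q\ge\sqrt c\,\|\rho\|_q$; for $q=\infty$ take $t=1$. Part (b) gives the reverse bound. The three cases follow by summing $(w+k)^{-q/4}$ over $k\le L$ and using $L/w=N^{2/3}$. $\square$

## 4. Thresholds in statistical estimation

The tail estimates in this section are of a familiar kind; compare [5, 6]. We give the arguments because they must be uniform in the filter. Put $\ell=\log n$. Constants may now depend on the noise law.

**Proof of Theorem 3.** *Upper bounds.* Let $m=\max_j\|\psi_j\|_q$. Since $\|\psi_j\|_q\le\|\psi_j\|_\infty^{1-2/q}$, the filter of Theorem 1(b) has $m\le C\mu_q$. For bounded $L$ this is immediate from $m\le1$. For part (c) we use instead the filter of Theorem 2, for which $m\sim\kappa/w$.

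There are fewer than $n$ noise coefficients. Each has the form $Z=\sum a_i\epsilon_i$ with $\|a\|_2=1$ and $\|a\|_q\le m$. Fix $\delta\in(0,1)$. If $\log Ee^{\tau Z}\le K$ for all of them, then symmetry and Chernoff's bound give, with probability tending to one,
$$Z^*\le\{(1+\delta)\ell+K\}/\tau.\tag{12}$$

Suppose $\beta>1$. Taylor expansion near zero, and Young's inequality elsewhere, give
$$\log Ee^{t\epsilon_1}\le(1+\delta)\sigma^2t^2/2+C_\delta|t|^q.$$
So we can take $K=(1+\delta)\sigma^2\tau^2/2+C_\delta(\tau m)^q$. With $\tau=\min(\sqrt{2\ell}/\sigma,\ \ell^{1/q}/m)$, the right side of (12) is $O(\sqrt\ell+\ell^{1/\beta}m)$. Under the hypothesis of (b) it equals $(1+\delta+o(1))\sigma\sqrt{2\ell}$.

Suppose $\beta\le1$. Put $T=((1+\delta)\ell/A)^{1/\beta}$. By (1), with probability tending to one every error equals its truncation $\bar\epsilon_i=\epsilon_i1_{\{|\epsilon_i|\le T\}}$. We may therefore apply (12) to the truncated errors.

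Let $t_0=(1-\delta)AT^{\beta-1}$. For $|t|\le t_0$ we have $|t\bar\epsilon_1|\le(1-\delta)A|\epsilon_1|^\beta$. By symmetry,
$$\log Ee^{t\bar\epsilon_1}\le\tfrac12t^2E\big[\epsilon_1^2e^{|t\bar\epsilon_1|}\big]\le C_\delta t^2.$$
By dominated convergence, the last expectation tends to $\sigma^2$ when $t/t_0\to0$. Take $\tau=\min(\sqrt{2\ell}/\sigma,\ t_0/m)$. Since $t_0\asymp\ell^{1-1/\beta}$, we get the same two bounds as before.

Under the hypothesis of (c), $\tau=t_0/m$ and $K=o(\ell)$. Then (12) reads
$$Z^*\le\Big(\frac{(1+\delta)^{1/\beta}}{1-\delta}+o(1)\Big)\,m\,(\ell/A)^{1/\beta}.$$
Letting $\delta\to0$ completes the upper bounds.

*Lower bounds.* Let $h\in\mathcal H(L,N)$ be arbitrary. At the finest level there are $\lfloor n/L\rfloor\ge\lfloor\sqrt n\rfloor$ coefficients with disjoint supports. They are independent copies of $Z=\sum h_k^*\epsilon_k$. Hence $Z^*\ge x$ with probability tending to one whenever $\Pr(Z\ge x)\ge n^{-1/3}$.

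Let $t=\lfloor\delta\ell\rfloor$, with $\delta>0$ a small constant. Let $h'$ consist of the $t$ largest entries, or all the entries if $L\le t$, and let $h''$ be the rest. By (1) there is a constant $B$ with $\Pr(\epsilon_1\ge x)\ge e^{-B(1+x^\beta)}$ for all $x\ge0$.

Choose numbers $x_k\ge0$, indexed by the entries of $h'$, with
$$\sum x_k^\beta=t,\qquad\sum h_k^*x_k=t^{1/\beta}\|h'\|_q.$$
This is possible by duality when $\beta>1$, and by using a single coordinate when $\beta\le1$. Require that $\epsilon_k\ge x_k$ at these coordinates and that the remaining sum be nonnegative. This gives
$$\Pr(Z\ge t^{1/\beta}\|h'\|_q)\ge\tfrac12e^{-2Bt}.\tag{13}$$
Moreover,
$$t^{1/\beta}\|h'\|_q\ge t^{1/\beta}\|h\|_q-\sqrt t.$$
For $\beta>1$ this follows from $\|h''\|_q\le t^{1/q-1/2}$, and for $\beta\le1$ from $\|h'\|_\infty=\|h\|_\infty$.

We also need a lower bound of order $\sqrt t$. If $\|h'\|_2^2\ge1/2$, then $t^{1/\beta}\|h'\|_q\ge\sqrt{t/2}$, and (13) provides it.

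Otherwise $h''$ has energy above $1/2$ and squared entries at most $1/t$. Form $\lfloor t/4\rfloor$ disjoint groups of its entries, each with energy between $1/t$ and $2/t$. By symmetry and the Paley–Zygmund inequality, the noise sum over each group is at least $\sigma/(2\sqrt t)$ with probability at least some $c_0>0$. Thus $\Pr(Z\ge c\sqrt t)\ge c_0^t/2$.

For small $\delta$ all these probabilities exceed $n^{-1/3}$. With probability tending to one,
$$Z^*\ge\max\big(c\sqrt t,\ t^{1/\beta}\|h\|_q-\sqrt t\big),$$
which proves (a).

In case (c) we have $L^{1/3}\le w=o(\ell^{1/\beta})$, so there are $n^{1-o(1)}$ independent copies of $Z$. By (1) and symmetry,
$$\Pr\big\{Z\ge\|h\|_\infty((1-\delta)\ell/A)^{1/\beta}\big\}\ge n^{-1+\delta+o(1)}.$$
Theorem 2 now gives the lower bound in (c). $\square$

## 5. Discussion

**5.1. Ideal risk.** On the event $Z^*\le\lambda$, the squared error of soft thresholding in the detail coefficients $\theta_I$ is at most $\sum_I\min(\theta_I^2,4\lambda^2)$; see [4] or [15, Lemma 4]. When the threshold in Theorem 3 has Gaussian order, the error is therefore within a factor $O(\log n)$ of the ideal risk with high probability. The corresponding factor in [15] is $(\log n)^{2/\beta}$. The ideal risk here refers to the chosen basis, and it can increase when the filter is lengthened.

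**5.2. The remaining constants.** For $N=O(L^{3/4})$, and for $N\asymp L$, we determine the order of the least peak but not its constant. The constants $C$ and $L_0$ in Theorem 1 have not been optimized, and we make no claim about short filters used in practice.

**5.3. Complex filters.** The lower bound uses the oddness of the phase, and hence the assumption that the filter is real. We do not treat complex filters.

## 6. Appendix

For $h\in\mathcal H(L,N)$ put $g=\vartheta'''(0)/w^3$. By Lemma 2, as $N\to\infty$,
$$H(s/w)e^{i\vartheta_1s/w}=e^{-igs^3/6}+o(1),\tag{14}$$
uniformly in $h$ and in bounded real $s$. For $g\ne0$,
$$\sup_{y\in\mathbb R}\Big|\frac1{2\pi}\int_{\mathbb R}e^{i(ys-gs^3/6)}ds\Big|=(2/|g|)^{1/3}\max|\mathrm{Ai}|.\tag{15}$$
The problem is thus to find the largest possible $|g|$. The first lemma uses a form of Carleman's formula.

**Lemma 6.** *As $N\to\infty$, $|g|\le\gamma+o(1)$, uniformly in $L$ and $h$.*

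*Proof.* Let $\zeta$ run over the zeros of $F$. Hadamard's factorization gives
$$\vartheta'''(0)=2\sum_\zeta\operatorname{Im}\zeta^{-3},\qquad\prod_{j=0}^5F(te^{i\pi j/3})=\prod_\zeta(1-t^6/\zeta^6).$$
Substituting $s=t^3$ in the classical formula $\int_0^\infty\log|1-a^2s^2|\,s^{-2}ds=\pi|\operatorname{Im}a|$, we get
$$\int_0^\infty\log|1-t^6/\zeta^6|\frac{dt}{t^4}=\frac\pi3|\operatorname{Im}\zeta^{-3}|.$$
The integral of the absolute value is $O(|\zeta|^{-3})$, so we may sum over $\zeta$:
$$|\vartheta'''(0)|\le\frac6\pi\sum_{j=0}^2\int_0^\infty\log\big|F(te^{i\pi j/3})F(-te^{i\pi j/3})\big|\frac{dt}{t^4}.$$
The term $j=0$ is nonpositive. Apply Lemma 1 to the other two terms, use the symmetry of $v$ in both axes, and put $t=2Ns/L$. This yields
$$|g|\le\frac3\pi\int_0^\infty\frac1{2N}\log\big(1+e^{2Nv(se^{i\pi/3})}\big)\frac{ds}{s^4}.$$
The integral is finite for $N=2$, and the integrand decreases to $v^+(se^{i\pi/3})s^{-4}$ as $N\to\infty$. $\square$

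The next lemma shows that a single step can reach this bound.

**Lemma 7.** *Suppose that $N\to\infty$, $N/d\to0$, $0<\eta\le1/2$ and $\log(1/\eta)=o(N)$. There are real polynomials $Q$ in $e^{-i\omega}$, of degree at most $d$, with $Q=O(\omega^N)$ and $\|Q\|_\infty\le\eta$, whose phases in Lemma 4 satisfy*
$$\Phi'''(0)\ge(\gamma-o(1))\,d^3/N^2.$$

*Proof.* Fix an even integer $\nu\ge2$. Put $b=\lceil N/\nu\rceil$ and $l=\lfloor d/(2b)\rfloor$, and define
$$W(\omega)=\frac1{2\pi}\int_0^{2\pi}(\cos\omega+i\sin\omega\cos t)^l\cos\nu t\,dt.$$
This is a real, even trigonometric polynomial of degree at most $l$. It is bounded by one on the real line and is $O(\omega^\nu)$. Hence $Q=\eta e^{-ibl\omega}W^b$ has the required degree, norm and zero.

Since $l\sim\nu d/(2N)\to\infty$, we have $W(2Nz/d)\to i^\nu J_\nu(\nu z)$ locally uniformly in $\mathbb C$, where $J_\nu$ is the Bessel function. The subharmonic functions
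$$U(z)=\frac1{2N}\log\big|1-\eta^2W(2Nz/d)^{2b}\big|$$
are locally uniformly bounded above. They converge almost everywhere to $U_\nu(z)=\nu^{-1}\log^+|J_\nu(\nu z)|$. A sequence of subharmonic functions that is locally uniformly bounded above, and does not tend locally uniformly to $-\infty$, has a subsequence converging in $L^1_{\rm loc}$ [7, Theorem 4.1.9]. Applying this to every subsequence shows that $U\to U_\nu$ in $L^1_{\rm loc}$.

Debye's asymptotic formula [10, Chapter 10] gives $\nu^{-1}\log|J_\nu(\nu z)|\to v(z)$ for nonreal $z$. Also $0\le U_\nu(z)\le|\operatorname{Im}z|$. Letting $\nu$ increase sufficiently slowly with $N$, we obtain $U\to v^+$ in $L^1_{\rm loc}$. Consequently the rescaled zeros $z=d\zeta/(2N)$, each given mass $1/(2N)$, converge vaguely to the measure $\Delta v^+/(2\pi)$.

By the definition of $\mathcal Z$, $\Phi'''(0)$ is the sum of $(-K_\zeta''(0))_+$ over the zeros in the upper half-plane, modulo $2\pi$. For $|\zeta|\le1$, the cotangent formula for $K_\zeta$ gives
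$$-K_\zeta''(0)=4\operatorname{Im}\zeta^{-3}+O(1).$$
Let $Y(z)=\operatorname{Im}z^{-3}$ in the sector $\pi/3<\arg z<2\pi/3$, and $Y=0$ elsewhere. Then $Y\ge0$.

Retain only the zeros for which $z$ lies in a fixed annulus. There are $O(N)$ of them, and $N=o(d^3/N^2)$. Passing to the limit and then enlarging the annulus gives
$$\liminf\frac{N^2}{d^3}\Phi'''(0)\ge\frac1{2\pi}\int Y\,\Delta v^+.$$
Away from the origin, $\Delta Y$ is the measure $3s^{-4}ds$ on each of the two boundary rays of the sector. The function $v^+$ is continuous, vanishes near the origin and is $O(|z|)$ at infinity. Green's formula, with a cutoff at infinity, therefore gives
$$\frac1{2\pi}\int Y\,\Delta v^+=\frac3\pi\int_0^\infty v^+(se^{i\pi/3})\frac{ds}{s^4}=\gamma.\qquad\square$$

**Proof of Theorem 2.** *Lower bound.* Take any sequence of filters with $N\to\infty$. By Lemma 6 we may pass to a subsequence along which $g\to g_0\in[-\gamma,\gamma]$. Fix $R>0$ and $y\in\mathbb R$. By Poisson summation, the Fejér weights
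$$\frac1{2\pi}\int(1-w|\xi|/R)_+e^{i(\vartheta_1+wy-k)\xi}d\xi,\qquad k\in\mathbb Z,$$
sum to one for large $w$, and they are nonnegative. Averaging $h$ against them and using (14), we get
$$\liminf w\|h\|_\infty\ge\frac{\sqrt2}{2\pi}\Big|\int_{-R}^R(1-|s|/R)e^{i(ys-g_0s^3/6)}ds\Big|.$$
If $g_0=0$, take $y=0$; the right side tends to infinity with $R$. Otherwise let $R\to\infty$ and maximize over $y$. By (15) the result is at least $\kappa$.

*Upper bound.* Assume $L^{3/4}\ll N\ll L$, and fix $\delta\in(0,1)$. Put $L_1=2\lfloor\delta L/2\rfloor$ and carry out the construction of Theorem 1(b) for $(L_1,N)$. Then make one more step, using Lemma 7 with $d=(L-L_1)/2$ and $\eta=e^{-\sqrt L}$.

The resulting filter is covered by Lemma 5. The last step can only increase $\phi''$ on $(0,\pi/2)$. Thus (2), (9) and (11) hold with constants depending on $\delta$.

Near the origin,
$$H(\xi)=D(\xi)\prod_iP_i(2\xi)\,\big(1+O(\xi^N)\big).$$
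We compute the third derivative of the phase at zero. By Lemma 2, the factor $D$ contributes $O(L)=o(w^3)$. The terms $\Lambda_i$ contribute $o(1)$, and every $\Phi_i'''(0)$ is nonnegative. The last step contributes at least $(\gamma-o(1))(2d)^3/N^2$. Hence
$$g\ge(1-\delta)^3\gamma-o(1).$$

Now split
$$h_k=\frac{\sqrt2}{2\pi}\int_{-\pi}^\pi H(\xi)e^{ik\xi}d\xi$$
at $|\xi|=R/w$. By (11) and $L^{-1/2}=o(1/w)$, the outer part is at most $(C_\delta R^{-1/2}+o(1))/w$. By (14), the inner part is
$$\frac{\sqrt2}{2\pi w}\Big(\int_{-R}^Re^{i(ys-gs^3/6)}ds+o(1)\Big),\qquad y=(k-\vartheta_1)/w.$$
By (3), extending this integral to the whole line changes it by $O_\delta(R^{-1/2})$, uniformly in $y$. Using (15) and letting $R\to\infty$, we obtain
$$\limsup w\|h\|_\infty\le\kappa/(1-\delta).$$
By (2), $\sup_{j\ge2}\|\psi_j\|_\infty=O_\delta(L^{-1/2})=o(1/w)$. Letting $\delta\to0$ sufficiently slowly completes the proof. $\square$
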